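# Memory and Labels in Universal Learning for Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when sublinear regret is achievable in contextual bandits with adversarial rewards and finitely many actions, for an arbitrary policy class and an arbitrary context process. The answer is given by a noiseless supervised problem: predicting the actions of an unknown policy from the class. Against adaptive rewards, a consistent bandit algorithm exists if and only if this problem can be solved with a sublinear number of *labels* fixed in advance. Against oblivious rewards, sublinear expected regret is achievable if and only if it can be solved with a sublinear amount of *memory* fixed in advance. For almost sure regret against oblivious rewards, memory $o(T/\log\log T)$ suffices and memory $O(T/\log\log T)$ does not. The proofs convert any consistent bandit algorithm, used as a black box, into a predictor with these resources. In the special case of all measurable policies, the results answer the question of Blanchard, Hanneke and Jaillet on oblivious rewards and correct their characterization for adaptive rewards.

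## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, chooses an action, and observes the reward of that action only. The weakest reasonable goal is *consistency*: the regret to each policy of a class $\Pi$ should be sublinear, at a rate that may depend on the policy. This paper asks for which classes and context processes that goal can be met when rewards are adversarial.

**Universal learning with bandit feedback.** When $\Pi$ contains all measurable policies, a single class of processes $\mathcal C_2$ characterizes learnability for noiseless prediction, prediction with adversarial responses, and bandits with stationary rewards [2, 3, 5, 12]. Blanchard, Hanneke and Jaillet [4] discovered that combining bandit feedback with adversarial rewards breaks this pattern. Fewer processes are learnable, and no single rule learns all of them. They describe the obstruction through repeated contexts, as a conflict between personalization and generalization.

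**The role of the policy class.** Repeated contexts cannot be the general explanation. For instance, they play no role when the context is the time index and $\Pi$ is a set of action sequences. We therefore ask what a bandit learner lacks, on any problem, compared with a learner that sees all rewards. We show that against an oblivious adversary it lacks exactly memory, and against an adaptive adversary exactly labels.

### 1.1 Related works

**Universal learning.** The closest work is [4], which treats all measurable policies. It gives a necessary condition $\mathcal C_6$ and a sufficient condition $\mathcal C_5$ for oblivious rewards, and leaves the exact characterization open. For general binary classes with full feedback, Hanneke and H. Wang [13] characterize learnability by approximation with subexponentially many experts, at a growth rate that may depend on the target. Condition (Exp) below is the analogue in which the rate is fixed in advance. Hanneke and K. Wang [14] characterize a different adversarial bandit problem, with no contexts and a restricted class of reward functions.

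**Model selection in bandits.** Small regret to one comparator can force large regret to others [15]. Marinov and Zimmert [16] used this effect to answer the model selection problem of [11] negatively. They also showed that one cannot adapt optimally to an unknown number of switches against adaptive rewards. Against oblivious rewards such adaptation is possible up to logarithms [20]; see also [18]. These lower bounds use particular hard classes. A characterization requires a lower bound that applies to every class.

### 1.2 Summary of the present work

We characterize learnability for adaptive rewards (Theorem 1) and, in expectation over the learner's randomness, for oblivious rewards (Theorem 2). We then find the sharp amount of memory that guarantees almost sure consistency for oblivious rewards (Theorem 3). No structure is assumed on the class or the process. As consequences, countably many learnable problems can always be learned by one rule (Corollary 4), and both reward models are settled for all measurable policies (Corollary 5).

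### 1.3 Overview of contributions and techniques

The main work is in the necessary conditions, which take three steps.

**A uniform rate.** We first turn a consistent rule into one whose regret to a fixed policy $\pi_0$ has a rate independent of the rewards. Two copies of the rule take turns. The resting copy is fed artificial rewards after which it can never again do badly against $\pi_0$. These rewards are a probabilistic version of the locking sequences of Blum and Blum [6].

**Exploration as a forecast.** We show that the learner's exploration probabilities, suitably rescaled, predict the unknown policy. The adversary pays for an exploration only to the extent that it beats this forecast. Exploring is then unprofitable, hence rare, and consistency forces the forecast to be accurate. The construction is in the spirit of defensive forecasting [19].

**Forecasting against every history.** An oblivious adversary does not know what the learner has observed. We therefore forecast against a mixture of all its possible histories. This forecast needs no old labels, which is the source of the memory bound. The safe action and the induction on the growth of exploration are adapted from [4].

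The sufficient conditions combine known tools, notably the experts of Ben-David, Pál and Shalev-Shwartz [1] and the bandit-over-bandit scheme [10].

## 2 Preliminaries

Let $\mathcal X$ be a measurable space, $\mathbb X=(X_t)_{t\ge1}$ a stochastic process on $\mathcal X$, and $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$. Let $\Pi$ be any non-empty set of measurable policies $\mathcal X\to\mathcal A$. Comparators that depend on time or on past contexts are covered by enlarging the context. All maps below are measurable, and $\log$ is the natural logarithm.

A *learning rule* selects $\hat a_t=f_t(\omega,\mathbb X_{\le t},r_1(\hat a_1),\dots,r_{t-1}(\hat a_{t-1}))$. An *online* (adaptive) reward mechanism sets
$$r_t=\rho_t(\xi,\mathbb X_{\le t},\hat a_{<t})\in[0,1]^{\mathcal A}.$$
It is *oblivious* if it ignores $\hat a_{<t}$, and *deterministic* if it ignores $\xi$. The random seeds $\omega,\xi$ and the process $\mathbb X$ are independent. Write $\bar{\mathbb E}=\mathbb E[\,\cdot\mid\mathbb X]$ and
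$$R_T(\pi)=\sum_{t\le T}\big(r_t(\pi(X_t))-r_t(\hat a_t)\big),\qquad \bar R_T(\pi)=\bar{\mathbb E}R_T(\pi).$$

**Definition (Consistency).** A rule is *consistent* for a reward model if $\limsup_T R_T(\pi)/T\le0$ a.s., for every mechanism of the model and every $\pi\in\Pi$. It is *consistent in mean* if this holds with $\bar R_T$ in place of $R_T$.

Consistency is the notion of [4], and it implies consistency in mean by Fatou's lemma. By conditioning on $\xi$, it suffices to check either property on deterministic mechanisms. Our way of randomizing rewards is therefore equivalent to that of [4].

*Stage* $k\ge0$ is the interval $I_k=[2^k,2^{k+1})$. To show that a cumulative sum is at most $o(T)$, it suffices to bound it by $o(2^k)$ on all initial segments of $I_k$. A *block partition* cuts each $I_k$ into $M_k$ intervals of length $L_k=2^k/M_k$, where the $M_k$ are non-decreasing powers of two tending to infinity.

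### 2.1 Prediction with limited resources

In the prediction problem, a policy $\pi\in\Pi$ is hidden and the label of round $t$ is $Y_t=\pi(X_t)$. A predictor outputs $\hat Y_t$ before seeing $Y_t$. It *succeeds* if, for every $\pi\in\Pi$, it almost surely makes $o(T)$ mistakes in the first $T$ rounds. It can always read $\mathbb X_{\le t}$; only information about labels is restricted.

A deterministic predictor has *memory* $g$ if it has a fixed initial state $s_0$ and
$$\hat Y_t=\phi_t(\mathbb X_{\le t},s_{t-1}),\qquad s_t=\psi_t(\mathbb X_{\le t},s_{t-1},Y_t)\in\mathcal S_t,\qquad \log|\mathcal S_t|\le g(t).$$

**Condition (Mem).** Some predictor with memory $g(T)=o(T)$ succeeds.

A deterministic predictor is *forgetful* if, for some block partition, it only uses labels from the current block. Such a predictor has sublinear memory.

**Condition (Lab).** For some $g(T)=o(T)$, there is a successful randomized predictor that sees $Y_t$ only if it requests it in round $t$, and makes at most $g(T)$ requests in the first $T$ rounds.

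An *expert* is a sequence of maps $e_t:\mathcal X^t\to\mathcal A$.

**Condition (Exp).** There are finite sets of experts $\mathcal E_n$ with $\log|\mathcal E_n|=o(n)$ such that, for every $\pi\in\Pi$,
$$\min_{e\in\mathcal E_n}\sum_{t\le n}\mathbf 1[e_t(\mathbb X_{\le t})\ne\pi(X_t)]=o(n)\quad\text{a.s.}$$

In each condition the resource bound is the same for all $\pi$, while the error rate may depend on $\pi$.

### 2.2 Useful algorithms

Let $\mathcal E$ be a finite set of experts, $n$ a horizon and $0<\beta\le1/2$.

**Theorem A ([17]).** *For a universal constant $c$, the algorithm* EXP4.IX *guarantees the following against online rewards. With probability at least $1-\beta$, its regret to every expert on every initial segment is at most $c\sqrt{Kn\log(|\mathcal E|n/\beta)}$.*

This form follows from [17, Theorem 2] by repeating experts until there are $\lceil2|\mathcal E|n/\beta\rceil$ of them. For initial segments, set the later rewards to zero and take a union bound.

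**Theorem B ([9]).** *For $1\le m\le n$, there is a predictor that requests at most $m$ labels and, with probability at least $1-\beta$, makes at most $8n\sqrt{\log(4|\mathcal E|/\beta)/m}$ more mistakes than the best expert on every initial segment.*

We also use three textbook bounds [7, 8]:

- Weighted majority makes at most $3(m+\log_2|\mathcal E|)$ mistakes if some expert makes $m$, and it stores only mistake counts.
- Hedge has regret $O(\sqrt{n\log|\mathcal E|})$.
- Anytime EXP3 has expected regret $O(\sqrt{nK\log K})$ on fixed rewards.

## 3 Statement of results

**Theorem 1 (Online rewards).** *For any $\mathbb X$ and $\Pi$, the following are equivalent.*

1. *Some rule is consistent for online rewards.*
2. *Some rule is consistent in mean for online rewards.*
3. *Condition* (Lab) *holds.*
4. *Condition* (Exp) *holds.*

The proof shows that whenever any algorithm is consistent, so is EXP4.IX with experts and tuning chosen before play begins.

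**Theorem 2 (Oblivious rewards).** *For any $\mathbb X$ and $\Pi$, the following are equivalent.*

1. *Some rule is consistent in mean for oblivious rewards.*
2. *Condition* (Mem) *holds.*
3. *Some forgetful predictor succeeds.*

For oblivious rewards the two notions of consistency differ, at the scale of the iterated logarithm.

**Theorem 3 (Almost sure consistency).** *If a predictor with memory $o(T/\log\log T)$ succeeds, then some rule is consistent for oblivious rewards. On the other hand, there is a pair $(\mathbb X,\Pi)$ for which a predictor with memory $O(T/\log\log T)$ succeeds and no rule is consistent for oblivious rewards.*

By [4], no rule is consistent on all learnable problems. The characterizations show that this obstruction needs uncountably many problems.

**Corollary 4.** *Let $(\mathbb X^i,\Pi^i)_{i\ge1}$ be problems on the same spaces. If each admits a consistent rule for online rewards, then one rule is consistent for all of them. The same holds for consistency in mean with oblivious rewards.*

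Finally, let $\mathcal X$ be separable metrizable and let $\Pi$ contain all measurable policies. Denote by $\mathcal C_{oblivious}$ and $\mathcal C_{online}$ the sets of processes that admit a consistent rule. For a set of rounds $\mathcal T$ determined by $\mathbb X$, put
$$\hat\mu_{\mathcal T}(A)=\limsup_T\frac1T\sum_{t\le T,\,t\in\mathcal T}\mathbf 1_A(X_t).$$
Call $\mathcal T$ *regular* if $\mathbb E\hat\mu_{\mathcal T}(A_i)\to0$ whenever $A_i\downarrow\emptyset$. Two classes from [4] can be written as follows.

- $\mathbb X\in\mathcal C_5$ if, for some block partition, the rounds at which a context first appears in its block form a regular set.
- $\mathbb X\in\mathcal C_8$ if $\{t:\mathrm{occ}(t)\le\Psi(t)\}$ is regular for some non-decreasing $\Psi\to\infty$. Here $\mathrm{occ}(t)=|\{s\le t:X_s=X_t\}|$.

The definition of $\mathcal C_8$ in [4] has $\Psi(T)$ in place of $\Psi(t)$. Replacing $\Psi(T)$ by $\Psi(\lceil\sqrt T\rceil)$ shows that the two forms agree.

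**Corollary 5.** $\mathcal C_{oblivious}=\mathcal C_5$ *and* $\mathcal C_{online}=\mathcal C_8$.

The first equality answers the oblivious case of the open question in [4]. The second differs from the statement $\mathcal C_{online}=\mathcal C_5$ in the arXiv version of that paper, since $\mathcal C_8\subsetneq\mathcal C_5$ in general. The sufficiency proof there treats rewards as independent of the learner's actions, which is valid in the oblivious model only. Section 7 ends with a counterexample.

| Rewards | Consistency | Arbitrary class | All measurable policies |
|---|---|---|---|
| Online | a.s. or in mean | iff $o(T)$ labels | $\mathcal C_8$ |
| Oblivious | in mean | iff $o(T)$ memory | $\mathcal C_5$ |
| Oblivious | a.s. | $o(T)$ memory necessary, $o(T/\log\log T)$ sufficient | $\mathcal C_5$ |

**Open question:** *Which problems satisfying* (Mem) *admit an almost surely consistent rule for oblivious rewards, beyond those covered by Theorem 3?* We also do not treat the memoryless model of [4].

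## 4 Necessary conditions for learnability

Fix $\pi_0\in\Pi$ throughout this section.

### 4.1 A uniform rate against one policy

**Proposition 6.** *Fix either reward model, and suppose that some rule is consistent in mean. Then there are a rule consistent in mean and a deterministic non-increasing $\epsilon(T)\to0$ such that, for every mechanism of the model, almost surely*
$$\bar R_T(\pi_0)\le\epsilon(T)\,T\quad\text{for all large }T.\tag{1}$$

**Proof.** Let $f$ be the given rule. Call a mechanism of the model *simple* if it is deterministic with rewards in $\{0,1\}$. A *segment* on $(n,m]$ is the list $(\rho_t)_{n<t\le m}$ of a simple mechanism.

*Claim. For every $n\ge0$ and $\gamma>0$, there are $m>n$ and a segment on $(n,m]$ such that, under every simple mechanism containing it, $f$ satisfies $\mathbb E\sup_{T\ge m}\bar R_T(\pi_0)^+/T\le\gamma$.*

Only finitely many segments $\tau$ on $(0,n]$ ignore the contexts. For a tail $\sigma=(\sigma_t)_{t>n}$, let $H_T(\sigma)$ be the maximum over these $\tau$ of $\bar R_T(\pi_0)^+/T$ under $\tau$ followed by $\sigma$. On a fixed context sequence, the first $n$ maps of a simple mechanism act as some $\tau$. Hence $H_T(\sigma)$ bounds $\bar R_T(\pi_0)^+/T$ for every simple mechanism with tail $\sigma$.

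Suppose that the claim fails. Then every segment on any $(n,m]$ extends to a tail with $\mathbb E\sup_{T\ge m}H_T>\gamma$. By monotone convergence, $\mathbb E\max_{m\le T\le m'}H_T>\gamma$ for some $m'>m$, and this depends only on the maps up to time $m'$. Keep these maps and repeat. We obtain one tail with $\mathbb E\sup_{T\ge m}H_T>\gamma$ for all $m$, so $\mathbb E\limsup_TH_T\ge\gamma$. For one of the finitely many $\tau$, this contradicts consistency in mean. The claim follows.

Set $n_0=0$. Given $n_j$, apply the claim with $\gamma=4^{-j}$ to obtain a segment on $(n_j,m_j]$. Extend it by zero rewards up to $n_{j+1}=4^jm_j$. Call the result $\sigma^j$, and call $(n_j,n_{j+1}]$ phase $j$.

The new rule runs two independent copies of $f$. In phase $j$, it plays the actions of copy $j\bmod2$ and feeds that copy the rounded reward $\mathbf 1[U_t\le r_t(\hat a_t)]$, where the $U_t$ are independent uniform variables. The other copy is simulated against $\sigma^j$. Rounding does not change mean regrets.

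Fix a mechanism. Let $\bar R^b_T$ be the mean regret of copy $b$ for the rewards it faces. Condition on $\xi$, on $(U_t)$ and on the seed of the other copy. Then copy $b$ faces a simple mechanism that contains $\sigma^j$ for all $j\not\equiv b \pmod 2$. In the online model, this is because the other copy's actions are now functions of the contexts and of the earlier actions of copy $b$.

Averaging over the conditioning gives $\limsup_T\bar R_T^b(\pi)/T\le0$ a.s. for each $\pi\in\Pi$. By the claim and convexity, it also gives
$$\mathbb EZ_j\le4^{1-j}\quad(j\ge1),\qquad\text{where } Z_j=\sup_{T\ge n_j}\bar R_T^{\,j\bmod 2}(\pi_0)^+/T.$$

For $T$ in phase $j\ge2$ and $b=j\bmod2$, the mean regret of the new rule to any policy is
$$\bar R_T=\bar R^b_T+\bar R^{1-b}_{n_j}+\big(\bar R_{n_{j-1}}-\bar R^{1-b}_{n_{j-1}}-\bar R^b_{n_j}\big).$$
Each term in the parentheses has absolute value at most $m_{j-1}\le4^{1-j}T$. For the last term, this uses the zero rewards at the end of $\sigma^{j-1}$. Thus the new rule is consistent in mean, and
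$$\bar R_T(\pi_0)/T\le Z_j+Z_{j-1}+3\cdot4^{1-j}.$$
Since $\sum_j2^j\mathbb EZ_j<\infty$, we have $2^jZ_j\to0$ a.s. So (1) holds with $\epsilon(T)=2^{-j}$ on phase $j$. ∎

### 4.2 Exploration probabilities as forecasts

Call $\pi_0(X_t)$ the *safe* action and any other action an *exploration*. Let $v_t(a)\in\mathbb R^{\mathcal A}$ be zero if $a$ is safe, and the $a$-th unit vector otherwise. For the hidden policy $\pi$, put $y_t=v_t(\pi(X_t))$.

A *forecast* is a vector $q_t\in[0,1]^{\mathcal A}$, with loss $\ell_t=\|y_t-q_t\|^2$. It predicts an action $a$ for which $v_t(a)$ is nearest to $q_t$. These vectors are at mutual distance at least $1$, so a mistake implies $\ell_t\ge1/4$. Given a fee $\delta\in(0,1]$, define
$$\mu_t(a)=\frac12+\frac14\Big(\langle v_t(a),y_t-q_t\rangle-\delta\|v_t(a)\|\Big)\in[0,1].\tag{2}$$

**Lemma 7.** *Let $p_t\in[0,1]^{\mathcal A}$, $d_t\in[-1,1]$ and $D_t=\sum_{s\le t}d_s$. Define, coordinatewise,*
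$$q_t=\min(1,\lambda_tp_t),\qquad\lambda_t=D_{t-1}^+/\sqrt t.$$
*Suppose that $p_t,y_t,D_{t-1}$ are $\mathcal F_t$-measurable and that $\mathbb E[d_t\mid\mathcal F_t]=\langle p_t,y_t-q_t\rangle$. Then*
$$\mathbb ED_n\le2n^{3/4}\qquad\text{and}\qquad\mathbb E\sum_{t\le n}\langle y_t,y_t-q_t\rangle\ge\mathbb E\sum_{t\le n}\ell_t-\sqrt n.$$

**Proof.** Let $\Phi_0=0$ and $\Phi_t=(D_t^+)^2/(2\sqrt t)$. From $(D_t^+)^2\le(D_{t-1}^++d_t)^2$ we get
$$\Phi_t\le\Phi_{t-1}+\lambda_td_t+\frac1{2\sqrt t}.$$
In each coordinate, either $q_t=\lambda_tp_t$ or $\lambda_tp_t>q_t=1\ge y_t$. Therefore
$$\lambda_t\langle p_t,y_t-q_t\rangle\le\langle q_t,y_t-q_t\rangle\le\|y_t\|^2/4\le1/4.$$
Summing gives
$$0\le\mathbb E\Phi_n\le\sqrt n+\mathbb E\sum_{t\le n}\langle q_t,y_t-q_t\rangle\le\sqrt n+n/4.$$
The upper bound yields $\mathbb E(D_n^+)^2\le4n^{3/2}$, which proves the first assertion. The lower bound proves the second, since $\langle y_t,y_t-q_t\rangle=\ell_t+\langle q_t,y_t-q_t\rangle$. ∎

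### 4.3 Condition (Exp) is necessary for online rewards

**Lemma 8.** *Let $g(n)=o(n)$, and consider a randomized predictor that requests labels. Suppose that for every $\pi\in\Pi$, almost surely, its mean number of requests in $n$ rounds given $\mathbb X$ is eventually at most $g(n)$, and its mean number of mistakes given $\mathbb X$ is $o(n)$. Then* (Exp) *holds.*

**Proof.** A seed and a word $w\in\mathcal A^{\lceil4g(n)\rceil}$ define an expert: run the predictor with that seed and answer its $i$-th request with $w_i$, or with $0$ once $w$ is exhausted.

Call a seed *typical* for $(x,y)\in\mathcal X^n\times\mathcal A^n$ if the numbers of requests and mistakes on this input are at most four times their means. By Markov's inequality, a seed is typical with probability at least $1/2$.

Draw $n^2$ independent seeds. The probability that some $y\in\mathcal A^n$ has no typical seed for $(\mathbb X_{\le n},y)$ is at most $K^n2^{-n^2}$. Fix seeds for which this bound holds over $\mathbb X$ alone, and let $\mathcal E_n$ contain all the experts they define. Then $\log|\mathcal E_n|=o(n)$.

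By Borel–Cantelli, for large $n$ one of these seeds is typical for the true labels. Together with the true answers to its requests, it gives an expert with $o(n)$ mistakes. ∎

**Proof of Theorem 1, (2)⇒(4).** Let $f$ be the rule from Proposition 6. Set $\delta_t=\min\{1,(\epsilon(t)+t^{-1/4})^{1/2}\}$, which is non-increasing and tends to zero.

Under a deterministic mechanism, let $p_t=\mathbb E[v_t(\hat a_t)\mid\mathbb X,\hat a_{<t}]$. This is an average over the seeds that would have produced the past actions from the past contexts and received rewards. It is therefore a function of $\mathbb X_{\le t}$, the past actions and the received rewards, and this function does not depend on the mechanism. On histories of probability zero, set $p_t=0$.

Fix $\pi\in\Pi$. Define $q_t$ by Lemma 7 with $d_t=\langle v_t(\hat a_t),y_t-q_t\rangle$, and set $r_t=\mu_t$ with fee $\delta_t$. This recursively defines a deterministic online mechanism.

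A predictor can simulate the interaction without knowing $\pi$. It computes $q_t$ from the past and predicts. If the simulated action is safe, then $d_t=0$ and the reward is $1/2$, so no label is needed. Otherwise it requests $Y_t$. Its number of requests $S_T$ is thus the number of explorations.

By (2),
$$4R_T(\pi_0)=\sum_{t\le T}\delta_t\|v_t(\hat a_t)\|-D_T\ge\delta_TS_T-D_T.$$
Apply Lemma 7 conditionally on $\mathbb X$. With (1), almost surely for large $T$,
$$\bar{\mathbb E}S_T\le\frac{4\epsilon(T)T+2T^{3/4}}{\delta_T}\le4\delta_TT.$$
This sublinear bound does not depend on $\pi$. Next,
$$4R_T(\pi)=4R_T(\pi_0)+\sum_{t\le T}\big(\langle y_t,y_t-q_t\rangle-\delta_t\|y_t\|\big).$$
Since $4R_T(\pi_0)\ge-D_T$, Lemma 7 gives
$$\bar{\mathbb E}\sum_{t\le T}\ell_t\le4\bar R_T(\pi)+2T^{3/4}+\sqrt T+\sum_{t\le T}\delta_t.$$
By consistency in mean, the left side is $o(T)$ a.s. Lemma 8 now applies. ∎

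### 4.4 Condition (Mem) is necessary for oblivious rewards

**Proof of Theorem 2, (1)⇒(3).** Let $f$ be the rule from Proposition 6.

*Step 1: the block partition.* Group the stages into consecutive *epochs*, where epoch $l$ has $N_l^2$ stages. Let $N_1=2$. Put $N_l=N_{l-1}+1$ if $\epsilon(t)+t^{-1/4}\le2^{-N_{l-1}^2}$ at the first round $t$ of epoch $l$, and $N_l=N_{l-1}$ otherwise. Then $N_l\to\infty$.

In an epoch with parameter $N$, set
$$\delta=1/N,\qquad\theta=2^{-(N-1)^2},$$
and let $M_k$ be the largest power of two not exceeding $\sqrt N$. Let $t^-$ be the last round of epoch $l-2$. For large $l$, every round $t$ of epoch $l$ satisfies
$$\epsilon(t)\le\theta,\qquad t^{3/4}\le\theta t,\qquad t^-\le\theta t.\tag{3}$$
The last inequality holds because epoch $l-1$ has at least $(N-1)^2$ stages.

*Step 2: the forecaster.* Consider a block $B=(t_0,t_0+L]$. Let $w$ be the product law on $\{0,\frac12,1\}^{t_0}$ under which each coordinate equals $\frac12$ with probability $1-\theta$ and is otherwise a uniform bit. If $h$ has $\nu(h)$ coordinates different from $\frac12$, then
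$$\log(1/w(h))\le N^2\nu(h)+2\theta t_0.\tag{4}$$

A *particle* is a triple $z=(\omega,h,u)$ with $u\in[0,1]^B$. Let $Q$ be the product of the law of the seed, $w$, and the uniform law. The particle runs $f$ with seed $\omega$ on the true contexts, as if it had received the rewards $h$ before $B$. At time $t\in B$ it selects an action $a_t^z$. It receives $\frac12$ if this action is safe, and $\mathbf 1[u_t\le\mu_t(a_t^z)]$ otherwise. Define
$$c_t^z=\langle v_t(a_t^z),y_t-q_t\rangle,\qquad W_t^z=\prod_{s\in B,\,s<t}\Big(1+\frac\delta2c_s^z\Big),\qquad p_t=\frac{\int W_t^z\,v_t(a_t^z)\,dQ}{\int W_t^z\,dQ}.$$
Obtain $q_t$ from Lemma 7 with $d_t=\langle p_t,y_t-q_t\rangle$, restarting the clock and the sum $D$ at the start of $B$. The lemma then holds without expectations.

Both $a_t^z$ and $W_t^z$ involve $q_s,y_s$ only for $s\in B$ with $s<t$. So the recursion is well defined and the forecaster is forgetful. The final weights $W^z=W^z_{t_0+L+1}$ satisfy
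$$\int W^z\,dQ=\prod_{t\in B}\Big(1+\frac\delta2d_t\Big)\le\exp(\delta L^{3/4}).\tag{5}$$

Fix $\pi\in\Pi$ and write $\ell(S)=\sum_{t\in S}\ell_t$. It remains to prove that $\ell(I_k)=o(2^k)$ a.s.

*Step 3: the learner's gain on one block.* An *activation* is a union $\mathcal T$ of blocks, where the inclusion of each block is determined by the contexts preceding it. It is *sparse* if it meets only epochs of one fixed parity, and at most $2N$ stages in each of them.

Given a sparse activation and independent uniform variables $U_t$, set
$$r_t(a)=\begin{cases}\mathbf 1[U_t\le\mu_t(a)]&\text{if }t\in\mathcal T\text{ and }a\text{ is an exploration},\\ 1/2&\text{otherwise.}\end{cases}$$
For fixed $\pi$, the forecast $q_t$ is a function of $\mathbb X_{\le t}$. Hence this mechanism is oblivious. Run $f$ against it.

For an active block $B$, let $n_B$ be the mean number of explorations in $B$ given $\mathbb X$, and let
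$$\Gamma_B=4\,\bar{\mathbb E}\sum_{t\in B}\big(r_t(\hat a_t)-\tfrac12\big).$$
Let $\hat h$ be the sequence of rewards actually received before $B$. On $B$, the learner coincides with the particle $\hat z=(\omega,\hat h,(U_t)_{t\in B})$. Hence $\Gamma_B=\bar{\mathbb E}\sum_{t\in B}c_t^{\hat z}-\delta n_B$.

Bounding one term by the sum over all $h$ gives $\bar{\mathbb E}[w(\hat h)W^{\hat z}]\le\int W^z\,dQ$. By Jensen's inequality and (5),
$$\bar{\mathbb E}\log W^{\hat z}\le\delta L^{3/4}+\bar{\mathbb E}\log(1/w(\hat h)).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the left side is at least $\frac\delta2\bar{\mathbb E}\sum_{t\in B}c_t^{\hat z}-\frac{\delta^2}4n_B$. With (4), we obtain
$$\Gamma_B\le-\frac{n_B}{2N}+2N^3\,\bar{\mathbb E}\nu(\hat h)+4N\theta t_0+2L^{3/4}.\tag{6}$$
Thus any substantial gain on $B$ requires exploration before $B$.

*Step 4: the loss on a sparse activation.* Almost surely, (1) and (3) hold throughout every sufficiently late epoch. In such an epoch, let $B_1,\dots,B_m$ be the active blocks, so $m\le2N^{3/2}$. Let $\tau_i$ be the last round of $B_i$, and put
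$$\alpha_0=0,\qquad\alpha_i=\frac1{\tau_i}\sum_{j\le i}n_{B_j}.$$
All rewards after $t^-$ and before $B_1$ equal $\frac12$. So for $j\le i$, the history before $B_j$ satisfies $\bar{\mathbb E}\nu(\hat h)\le(\theta+\alpha_{i-1})\tau_i$. By (3) and (6),
$$\Gamma_{B_j}\le-\frac{n_{B_j}}{2N}+4N^3(\theta+\alpha_{i-1})\tau_i.$$
Sum over $j\le i$, using $i\le2N^2$. The rounds up to $t^-$ change any regret by at most $\theta\tau_i$. Therefore
$$\frac{4\bar R_{\tau_i}(\pi_0)}{\tau_i}\ge\frac{\alpha_i}{2N}-9N^5(\theta+\alpha_{i-1}).\tag{7}$$
The left side is at most $4\theta$ by (1). Hence $\theta+\alpha_i\le19N^6(\theta+\alpha_{i-1})$, and by induction $\theta+\alpha_i\le(19N^6)^i\theta$. Substituting this into (7) gives
$$4\bar R_{\tau_i}(\pi_0)\ge-\kappa_N\tau_i,\qquad\text{where }\kappa_N=(19N^6)^{2N^{3/2}}2^{-(N-1)^2}\to0.$$

On the other hand, (2), (3) and Lemma 7 on each block give
$$4\bar R_{\tau_i}(\pi)-4\bar R_{\tau_i}(\pi_0)\ge\sum_{j\le i}\ell(B_j)-\Big(4\theta+2N^2\theta+\frac1N\Big)\tau_i.$$
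It follows that $\sum_{j\le i}\ell(B_j)\le4\bar R_{\tau_i}(\pi)+o(\tau_i)$. Take for $\tau_i$ the last active round of a stage and use consistency in mean. For every sparse activation, we get
$$\ell(\mathcal T\cap I_k)=o(2^k)\quad\text{a.s.}\tag{8}$$

*Step 5: the loss on all stages.* The stages with large loss are random, and an activation cannot foresee them. We therefore combine two ways of catching them.

Fix $\gamma>0$ and a parity. Call stage $k$ *heavy* if $\ell(I_k)>\gamma2^k$. In each epoch of that parity, activate:

- (a) $N$ whole stages, sampled uniformly with replacement and independently of everything else;
- (b) in each of the first $N$ heavy stages, all blocks that begin after the loss accumulated in the stage has exceeded $\gamma2^k$.

For each outcome of the sampling, this is a sparse activation. By Fubini's theorem, (8) holds almost surely over both $\mathbb X$ and the sampling.

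Consider a context sequence for which infinitely many epochs of this parity contain a stage with $\ell(I_k)>3\gamma2^k$. For large $k$, one block has loss at most $KL_k\le\gamma2^k$. So if such an epoch has at most $N$ heavy stages, (b) ensures $\ell(\mathcal T\cap I_k)>\gamma2^k$. If it has more than $N$ heavy stages, then (a) selects one with probability at least $1-(1-1/N)^N\ge\frac12$, independently across epochs.

Thus (8) fails almost surely on such a context sequence, and these sequences form a null set. Taking both parities and $\gamma\downarrow0$ gives $\ell(I_k)=o(2^k)$ a.s. The forgetful predictor succeeds. ∎

## 5 Sufficient conditions for learnability

### 5.1 Online rewards

**End of the proof of Theorem 1.** We have (1)⇒(2) by Fatou's lemma, (2)⇒(4) by Section 4.3, and (3)⇒(4) by Lemma 8 and dominated convergence.

Assume (4), and let $h_k=\log|\mathcal E_{2^{k+1}}|+k+1=o(2^k)$. On stage $k$, run EXP4.IX on $\mathcal E_{2^{k+1}}$ with $\beta=2^{-k-1}$. By Borel–Cantelli, its regret to these experts on every initial segment is eventually $O(\sqrt{K2^kh_k})=o(2^k)$. One of the experts disagrees with $\pi$ on $o(2^k)$ rounds. This proves (1).

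For (3), use Theorem B instead, with $m=\min\{2^k,\lceil\sqrt{2^kh_k}\rceil\}$. The number of requests and the number of excess mistakes in stage $k$ are both $o(2^k)$. ∎

### 5.2 Oblivious rewards

Since (3)⇒(2) in Theorem 2 is immediate, the next result completes that theorem. It also proves the first part of Theorem 3.

**Proposition 9.** *Suppose that a predictor with memory $g(T)=o(T)$ succeeds. Then some rule is consistent in mean for oblivious rewards. If $g(T)=o(T/\log\log T)$, then some rule is consistent.*

**Proof.** We only need to specify the rule on late stages. Let $g_k=k+\max_{t\le2^{k+1}}g(t)$. Cut stage $k$ into $M_k\to\infty$ equal blocks of length $L$, with $g_k=o(L)$. Under the stronger assumption, we can also arrange $M_k/\log k\to\infty$.

*Base learners.* On a block $B=(t_0,t_0+L]$, each pair $(s,u)\in\mathcal S_{t_0}\times\mathcal A^B$ defines an expert. It starts the predictor in state $s$, recommends $\hat Y_t+u_t\bmod K$, and passes this recommendation to the predictor as the label.

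Let $\mathcal E_{B,j}$ contain the experts for which $u$ has at most $L/j$ non-zero entries. Then
$$\log|\mathcal E_{B,j}|\le g_k+\frac Lj\log(ejK).$$
If the predictor makes at most $L/j$ mistakes on $B$ under the true labels, some expert of $\mathcal E_{B,j}$ equals $\pi$ on $B$. Base learner $j$ runs a fresh EXP4.IX on $\mathcal E_{B,j}$ in each block, with $\beta=8^{-k}$.

*The master.* A further EXP4.IX is restarted at each stage. For each block, it chooses one of the first $J_k\le M_k$ base learners and receives that learner's average reward on the block. Its experts are the $J_k$ constant choices.

Its confidence parameter is $\beta_k=1/M_k$ in general, and $\beta_k=k^{-2}$ under the stronger assumption. In both cases $\log(M_k/\beta_k)=o(M_k)$. We can therefore let $J_k\to\infty$ so slowly that its regret bound is $o(M_k)$.

*Analysis.* Fix $\mathbb X$, $\xi$ and the seeds of all base learners. Because rewards are oblivious, the reward that each base learner would collect on each block does not depend on the master's choices. By a union bound and Borel–Cantelli, almost surely all base learners meet their guarantees on all blocks of late stages.

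Fix $\pi$ and $j$. Since the predictor succeeds, almost surely only $o(M_k)$ blocks of stage $k$ contain more than $L/j$ mistakes. An unfinished block costs at most $L=o(2^k)$. So, unless the master's guarantee fails, the regret to $\pi$ on every initial segment of stage $k$ is at most
$$\Big(c\sqrt{K\log(ejK)/j}+o(1)\Big)2^k.$$
As $j$ is arbitrary, this regret is at most $o(2^k)$.

Given $\mathbb X$, the master fails with probability at most $\beta_k\to0$, so dominated convergence gives consistency in mean. If $\beta_k=k^{-2}$, the master fails only finitely often, and the rule is consistent. ∎

### 5.3 Countably many problems

**Proof of Corollary 4.** The rules above depend on the problem only through the experts or the predictor.

For online rewards, take $\mathcal E_n=\bigcup_{i\le i(n)}\mathcal E^i_n$, with $i(n)\to\infty$ slowly enough that $\log|\mathcal E_n|=o(n)$.

For oblivious rewards, run the first $i(k)$ forgetful predictors on stage $k$, and combine them by weighted majority restarted at each stage. If $i(k)\to\infty$ slowly enough, the total memory is $o(2^k)$. The combined predictor succeeds on every problem. ∎

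## 6 The iterated logarithm cannot be removed

**Proof of Theorem 3, second part.** Let $X_t=t$ and $K=2$. Let $M_k$ be the largest power of two not exceeding $\log_2(k+2)$.

*The class.* For all $L,j\ge1$ there is a linear code $C_{L,j}\subset\{0,1\}^L$ with $|C_{L,j}|\le2(ej)^{L/j}$ such that any $d=\lfloor L/j\rfloor$ coordinates of a uniform codeword are independent uniform bits.

This is the Gilbert–Varshamov construction. If $d=0$, take $\{0\}$. Otherwise, let $D$ be minimal with $2^D>\sum_{i<d}\binom Li$. Choose $u_1,\dots,u_L\in\mathbb F_2^D$ so that no $u_i$ is a sum of fewer than $d$ earlier vectors. The codewords are $(\langle b,u_i\rangle)_{i\le L}$ for $b\in\mathbb F_2^D$.

Let $\Pi$ contain the binary sequences for which there are $j_k\to\infty$, with $1\le j_k\le k+1$, such that every block of stage $k$ carries a word of $C_{L_k,j_k}$. The zero sequence belongs to $\Pi$.

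Spread mass $1/(j(j+1))$ uniformly over each $C_{L_k,j}$. Predict by the weighted majority of the words that agree with the current block so far. Each mistake at least halves the remaining mass. A block therefore contains at most $\log_2(j_k(j_k+1)|C_{L_k,j_k}|)=o(L_k)$ mistakes. This predictor succeeds and has memory $O(T/\log\log T)$.

*One attempt.* Suppose that some rule is consistent. For $j\ge8$, an *attempt of level $j$* on stage $k$ is defined as follows. Choose a uniformly random set $S$ of blocks. Draw bits $b_t$ by placing an independent uniform word of $C_{L_k,j}$ on each block of $S$, and independent uniform bits elsewhere. Set
$$r_t(0)=\tfrac34,\qquad r_t(1)=b_t,\qquad\pi(t)=b_t\,\mathbf 1[t\text{ lies in a block of }S].$$
Outside attempts, all rewards and $\pi$ are zero.

Let $\Lambda$ be the set of blocks on which the learner plays action $1$ at most $L_k/j$ times. Consider the events
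$$E_k=\{S=\emptyset,\ |\Lambda|<M_k/2\},\qquad E'_k=\{\Lambda=S,\ |S|\ge M_k/2\}.$$
Condition on the learner's seed and on the earlier attempts. A run with $\Lambda=S_0$ reads at most $L_k/j$ bits in each block of $S_0$. It therefore has the same probability given $S=S_0$ as given $S=\emptyset$. Summing over $S_0$ shows that $E_k\cup E_k'$ has conditional probability exactly $2^{-M_k}\ge1/(k+2)$.

*Repeated attempts.* After any finite list of earlier attempts, suppose that we make attempts of level $j$ forever, once every $j+11$ stages. Start at a stage $k\ge j$ that is at least $j+11$ stages after the previous attempt. The rounds before an attempt on stage $k$ then affect any regret by at most $2^{k-j-10}$.

By the conditional Borel–Cantelli lemma, $E_k\cup E'_k$ occurs infinitely often. Moreover, almost surely the following two sums of $b_t-\frac12$ within stage $k$ are $o(2^k)$:

- the sum over the rounds outside $S$ where action $1$ is played, by Azuma's inequality;
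- the sum over all rounds of $S$, by pairwise independence and Chebyshev's inequality.

On $E_k$, the regret to the zero sequence at the end of stage $k$ is at least
$$\Big(\frac1{8j}-2^{-j-10}-o(1)\Big)2^k.$$
By consistency, $E_k$ occurs finitely often. So $E'_k$ occurs infinitely often.

On $E_k'$, the policy $\pi$ gains at least $(\frac1{16}-o(1))2^k$ over action $0$ during the stage, while the learner gains at most $(\frac1{4j}+o(1))2^k$. Hence almost surely $R_T(\pi)\ge T/100$ for infinitely many $T$.

*Conclusion.* Stop level $j$ at a deterministic stage by which this inequality has occurred during level $j$ with probability at least $1-2^{-j}$. Then start level $j+1$. The resulting $\pi$ always belongs to $\Pi$, and $\limsup_TR_T(\pi)/T\ge1/100$ a.s.

The rewards and $\pi$ are independent of the learner's seed. By Fubini's theorem, some fixed realization of them contradicts consistency. ∎

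## 7 The class of all measurable policies

We use [12, Lemma 24], in the form stated in [4]. There are policies $(\pi^l)_{l\ge1}$ such that $\inf_l\mathbb E\hat\mu_{\mathcal T}(\pi^l\ne\pi)=0$ for every regular $\mathcal T$ and every measurable $\pi$. In particular,
$$\inf_l\hat\mu_{\mathcal T}(\pi^l\ne\pi)=0\quad\text{a.s.}\tag{9}$$
The next lemma is the random labeling argument of [12].

**Lemma 10.** *Suppose that $\mathcal T$ is not regular. Then there are $\gamma>0$, a random policy $\pi$ independent of $\mathbb X$, and $\mathbb X$-measurable events $F_j$, times $T_j\ge j$ and sets $\mathcal U_j\subset\mathcal T\cap[1,T_j]$, such that $\mathbb P(F_j)\ge\gamma$ and the following hold on $F_j$.*

- *$|\mathcal U_j|\ge\gamma T_j$.*
- *Given $\mathbb X$, the labels of the distinct contexts seen in $\mathcal U_j$ are independent uniform bits, independent of the labels of the other contexts in $\mathbb X_{\le T_j}$.*

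**Proof.** Take $A_i\downarrow\emptyset$ with $\mathbb E\hat\mu_{\mathcal T}(A_i)\ge4\gamma$ for all $i$. Then $\mathbb P(\hat\mu_{\mathcal T}(A_i)>\gamma)\ge3\gamma$.

Start from $i_1=1$. Given $i_j$, choose $n_j$ so that, with probability at least $2\gamma$, some $T\in[j,n_j]$ has at least $\gamma T$ rounds $t\in\mathcal T\cap[1,T]$ with $X_t\in A_{i_j}$. Let $T_j$ be the first such time (or $j$ if there is none), and let $\mathcal U_j$ be the corresponding set of rounds.

Choose $i_{j+1}>i_j$ and a countable partition of $A_{i_j}\setminus A_{i_{j+1}}$ into sets of small diameter. We can ensure that, with probability at least $1-\gamma$, the sequence $\mathbb X_{\le n_j}$ avoids $A_{i_{j+1}}$ and has no two distinct points in the same part. Let $F_j$ be the intersection of the two events. Label all parts, for all $j$, by independent uniform bits, and label the rest of $\mathcal X$ by $0$. ∎

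If a mistake count $m_T\le T$ is $o(T)$ a.s. for each fixed policy, then for this random policy Fubini's theorem and dominated convergence give
$$\mathbb E[\mathbf 1_{F_j}\,m_{T_j}/T_j]\to0.\tag{10}$$

**Proof of Corollary 5.** We prove the four inclusions in turn.

*$\mathcal C_{oblivious}\subset\mathcal C_5$.* By Theorem 2, some forgetful predictor succeeds. Suppose that the set of first appearances in its blocks is not regular, and apply Lemma 10. On $F_j$, each label in $\mathcal U_j$ is a uniform bit independent of the labels that the predictor may use. The left side of (10) is then at least $\gamma^2/2$, a contradiction.

*$\mathcal C_5\subset\mathcal C_{oblivious}$.* We simplify the algorithm of [4]. Coarsening the partition shrinks the regular set $\mathcal T$ of first appearances, so we may assume $M_k\le k+1$. Split the occurrences of each context in a block into consecutive *cells* of $k+1$ rounds, the last of which may be shorter.

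Strategy $(j,l)$ plays $\pi^l$ on the first $j$ rounds of each cell and a fresh anytime EXP3 on the rest. Given $\mathbb X$ and $\xi$, its expected regret on any set of blocks of stage $k$ is at most
$$j\,|\{t\in\mathcal T\cap I_k:\pi^l(X_t)\ne\pi(X_t)\}|+\frac{j2^k}{k+1}+O\Big(2^k\sqrt{\frac{K\log K}{j}}\Big).$$
By (9), almost surely for every $\gamma>0$, some fixed pair $(j,l)$ makes this at most $\gamma2^k$ for all large $k$.

On stage $k$, run Hedge over the strategies with $j,l\le M_k$, with one step per block. Each cell independently draws its strategy from the distribution of Hedge, mixed with the uniform distribution with weight $1/M_k$. Hedge receives the importance-weighted block rewards, clipped to $[0,L_k]$.

Given $\mathbb X$, $\xi$ and the earlier blocks, the cells are independent, and each contributes at most $(k+1)^4$ to an estimate. By Hoeffding's inequality and Borel–Cantelli, in late stages all estimates and all collected block rewards are within $2^{3k/4}$ of their conditional means. So on every initial segment of the stage, the rule falls short of the expected reward of each strategy by at most
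$$O\big(L_k\sqrt{M_k\log M_k}+L_k+M_k2^{3k/4}\big)=o(2^k).$$
The rule is therefore consistent.

*$\mathcal C_{online}\subset\mathcal C_8$.* By Theorem 1, (Exp) holds. Choose a non-decreasing $\Psi\to\infty$ with $\Psi(n)(1+\log|\mathcal E_n|)=o(n)$. Suppose that $\{t:\mathrm{occ}(t)\le\Psi(t)\}$ is not regular, and apply Lemma 10.

Each context occupies at most $\Psi(T_j)$ rounds of $\mathcal U_j$. Given $\mathbb X$ and on $F_j$, Hoeffding's inequality bounds the probability that some expert of $\mathcal E_{T_j}$ makes fewer than $\gamma T_j/4$ mistakes by
$$|\mathcal E_{T_j}|\exp\Big(-\frac{\gamma^2T_j}{8\Psi(T_j)}\Big).$$
This tends to zero uniformly over $T_j\ge j$, which contradicts (10).

*$\mathcal C_8\subset\mathcal C_{online}$.* Let $m=\Psi(\lceil\sqrt n\rceil)$. At most $n/m$ contexts occur more than $m$ times in $\mathbb X_{\le n}$. For $l\le n$ and $w\in\mathcal A^{\lceil n/m\rceil}$, define an expert on the first $n$ rounds as follows. It plays $\pi^l(X_t)$ if $\mathrm{occ}(t)\le m$. Otherwise it plays $w_i$, where $X_t$ is the $i$-th context to exceed $m$ occurrences.

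There are $e^{o(n)}$ such experts. With the correct word $w$, each mistake after time $\sqrt n$ occurs at a round of the regular set where $\pi^l\ne\pi$. So (9) gives (Exp), and Theorem 1 applies. ∎

**A process that separates the two models.** The following is a variant of the example in [4] showing that $\mathcal C_8\ne\mathcal C_5$. Let $\mathcal X=[0,1]\times\{0,1,\dots\}$. For $k\ge1$, let $2^i$ be the largest power of two dividing $k$. In stage $k$, present independent uniform points of $[0,1]\times\{i\}$, each repeated $2^i$ times in a row.

With blocks of length $2^{\lceil k/2\rceil}$, the first appearances are exactly the fresh points. Almost surely they satisfy
$$\hat\mu_{\mathcal T}(A)\le2\sup_i2^{-i}\,\mathrm{Leb}\{u:(u,i)\in A\},$$
so $\mathbb X\in\mathcal C_5$. For any $\Psi\to\infty$, each set $[0,1]\times\{i,i+1,\dots\}$ has upper frequency at least $\frac12$ along $\{t:\mathrm{occ}(t)\le\Psi(t)\}$. So $\mathbb X\notin\mathcal C_8$.

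This process is therefore learnable for oblivious rewards and not for online rewards. Intuitively, an online adversary can switch off a context as soon as it is explored, so the learner never profits from its repetitions.
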